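# A short proof of local quadratic convergence of SQP for elliptic control problems with mixed constraints and separated active sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SQP method is studied for semilinear elliptic optimal control problems with the constraints $u\ge0$ and $\varepsilon u+y\ge y_c$. Griesse, Metla and Rösch proved its local quadratic convergence under a second-order sufficient condition and a uniform separation of the two active sets. A short, self-contained proof of their theorem is given, with the same assumptions and norms. A change of variables turns the SQP step into one coercive linear complementarity problem. A single pointwise inequality then gives the quadratic estimate, first in $L^2$ and then in $L^\infty$.

**Keywords:** optimal control, sequential quadratic programming, mixed control-state constraints, linear complementarity problem.

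## 1. Introduction

We study sequential quadratic programming (SQP) for the problem

$$\text{Minimize}\quad \int_\Omega\phi(\xi,y(\xi),u(\xi))\,d\xi \tag{P}$$

over controls $u\in L^\infty(\Omega)$ and states $y$ such that

$$Ay+d(\xi,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

$$g_1(y,u):=u\ge0,\qquad g_2(y,u):=\varepsilon u+y-y_c\ge0\quad\text{in }\Omega. \tag{1.2}$$

The operator $A$ is elliptic, $\varepsilon>0$, and $\Omega$ is a bounded convex or $C^{1,1}$ domain in two or three dimensions.

Griesse, Metla and Rösch (2010, Theorem 7.1 and Corollary 7.1) showed that SQP is well defined and converges quadratically near a stationary point of (P). They assume smooth data, monotonicity of $d$, uniform convexity of $\phi$ in $u$, a second-order sufficient condition, and that the two constraints are nowhere almost active together.

Their proof follows the approach of Alt (1990) and rests on strong regularity (Robinson, 1980). The subproblems are shown to be feasible by a maximum principle. For a family of perturbed auxiliary problems, Lipschitz stability of solutions and multipliers is proved in $L^2$, lifted to $L^\infty$, and transferred to the perturbed subproblems, as in Alt et al. (2010). The implicit function theorem of Dontchev (1995) and a general convergence argument for Newton's method finish the proof. The details of the stability and convergence steps are in Griesse, Metla and Rösch (2008). We know of no later proof of this theorem.

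Our contribution is a direct proof. We take $v=u+b\,(y-y_c)$ as the unknown, where $b=1/\varepsilon$ on the set where the mixed constraint is almost active and $b=0$ elsewhere. The equations of the SQP step then become triangular, so that all variables, including both multipliers, are explicit affine functions of $v$. What remains is one complementarity condition between $v$ and a combined multiplier $\mu$. It implies

$$(v-v^*)(\mu-\mu^*)\le0\quad\text{a.e. in }\Omega,$$

where the star marks the stationary point. Integrating this inequality gives the quadratic estimate in $L^2$, and reading it pointwise gives the estimate in $L^\infty$. The proof needs no perturbed problems, no implicit function theorem, no maximum principle and no theorem on the existence of multipliers. Apart from basic functional analysis, it uses only linear $H^2$ regularity and the Sobolev embedding.

The individual devices have precedents.

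- Taking the mixed constraint as a new control on all of $\Omega$ is familiar from Lavrentiev regularization (Meyer and Tröltzsch, 2006; Meyer, Prüfert and Tröltzsch, 2007).
- Dropping a constraint where it is safely inactive, and checking it afterwards, is taken from Malanowski (2001) and Alt et al. (2010). Our elimination of the multipliers is related to the uniqueness argument in Lemma 3.1 of the latter paper.
- Bonnans (1994) showed that solvability of the Newton steps and an error bound at the solution can replace strong regularity; see also Cibulka, Dontchev and Kruger (2018).
- Passing from $L^2$ to $L^\infty$ by the smoothing of the state equation is standard for control constraints (Tröltzsch, 1999).
- The contraction used for existence is that of Lions and Stampacchia (1967).

The closest recent work is by Casas and Mateos (2025). They treat box constraints and an SQP variant that iterates on the control alone. They also avoid the implicit function theorem, but still pass through the Lipschitz stability of perturbed subproblems.

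Sections 2 to 4 set out the assumptions, the optimality conditions and the method. The change of variables is carried out in Section 5, and the convergence theorem is proved in Section 6. Section 7 treats a weaker second-order condition.

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the scalar product and norm of $L^2(\Omega)$ and its powers, and $\|\cdot\|_\infty$ for the largest $L^\infty$ norm of the components. Pointwise relations hold almost everywhere. The notation $0\le\mu\perp v\ge0$ means $\mu\ge0$, $v\ge0$ and $\mu v=0$. Generic constants $c$ depend on the data and the stationary point, but never on the iterate.

## 2. Assumptions and the linearized state equation

**Assumptions**

**(A1)** *$\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain, either convex or of class $C^{1,1}$. Further, $y_c\in L^\infty(\Omega)$ and $\varepsilon>0$.*

**(A2)** *$Ay=-\operatorname{div}(A_0\nabla y)+a_0y$, where $a_0\in L^\infty(\Omega)$ and the possibly nonsymmetric matrix $A_0$ is Lipschitz and uniformly positive definite on $\overline\Omega$. The form $(A_0\nabla y,\nabla p)+(a_0y,p)$ is coercive on $H_0^1(\Omega)$.*

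**(A3)** *$d(\xi,y)$ is measurable in $\xi$ and $C^2$ in $y$. Its derivatives of orders $0,1,2$ at $y=0$ lie in $L^\infty(\Omega)$. Its second derivative is Lipschitz on bounded sets, uniformly in $\xi$. Moreover, $d_y\ge0$.*

**(A4)** *$\phi(\xi,y,u)$ has the measurability, smoothness and boundedness properties in (A3), with $(y,u)$ in place of $y$. Moreover, $\phi_{uu}\ge m>0$.*

We suppress the argument $\xi$. By the mean value theorem, $d$, $\phi$ and their derivatives up to order two are bounded and Lipschitz on bounded sets, uniformly in $\xi$. The state space is

$$Y:=H^2(\Omega)\cap H^1_0(\Omega)\hookrightarrow L^\infty(\Omega).$$

The formal adjoint of $A$, obtained by transposing $A_0$, is denoted by $A^\top$.

We use the following classical result (Grisvard, 1985, Theorems 2.2.2.3 and 3.2.1.2). If $\Omega$ is as in (A1) and $A_s$ is a symmetric, Lipschitz, uniformly positive definite matrix, then $-\operatorname{div}(A_s\nabla\,\cdot\,):Y\to L^2(\Omega)$ is an isomorphism.

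**Lemma 2.1** *Assume (A1) and (A2), and let $\kappa\in L^\infty(\Omega)$ with $0\le\kappa\le M$. Then $A+\kappa$ and $A^\top+\kappa$ are isomorphisms from $Y$ onto $L^2(\Omega)$. Their inverses are adjoint to each other in $L^2(\Omega)$, and they are bounded from $L^2(\Omega)$ to $Y$ by a constant that depends on $\kappa$ only through $M$.*

*Proof.* By the Lax–Milgram theorem, $(A+\kappa)y=h$ has a unique weak solution, and $\|y\|_{H^1}\le c\|h\|_2$. The skew part $(s_{ij})$ of $A_0$ contributes only the first-order term $-\sum_{i,j}(\partial_is_{ij})\,\partial_jy$, whose coefficients are bounded. Move this term and $(a_0+\kappa)y$ to the right-hand side and apply the quoted result. The same argument works for $A^\top$. Finally, $(Ay,p)=(y,A^\top p)$ for $y,p\in Y$. ∎

## 3. Optimality conditions

We group the variables as $x=(y,u)$, $z=(y,u,p)$ and

$$w=(y,u,p,\mu_1,\mu_2)\in W:=Y\times L^\infty(\Omega)\times Y\times L^\infty(\Omega)\times L^\infty(\Omega).$$

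Here $p$ is the adjoint state and $\mu_1,\mu_2$ are the multipliers for (1.2). The nonlinear terms are collected in

$$G(z):=\big(\phi_y(x)+d_y(y)\,p,\ \ \phi_u(x),\ \ d(y)\big).$$

The first-order conditions for (P) are

$$A^\top p+G_1(z)=\mu_2,\qquad G_2(z)-p=\mu_1+\varepsilon\mu_2,\qquad Ay+G_3(z)=u, \tag{3.1}$$

$$0\le\mu_i\perp g_i(x)\ge0,\qquad i=1,2. \tag{3.2}$$

At a point $w^k\in W$, the linearized state operator and the Hessian of the Lagrangian are

$$A_k:=A+d_y(y^k),\qquad Q_k:=\begin{pmatrix}\phi_{yy}(x^k)+d_{yy}(y^k)\,p^k&\phi_{yu}(x^k)\\ \phi_{yu}(x^k)&\phi_{uu}(x^k)\end{pmatrix}.$$

At $w^*$ we denote them by $A_*$ and $Q_*$.

**Assumptions**

**(A5)** *The point $w^*\in W$ satisfies (3.1) and (3.2), and for some $\alpha>0$,*

$$(Q_*x,x)\ge\alpha\|x\|_2^2\quad\text{for all }x=(y,u)\in Y\times L^\infty(\Omega)\text{ with }A_*y=u. \tag{SSC}$$

**(A6)** *For some $\sigma>0$, the sets $S_i:=\{\xi\in\Omega:0\le g_i(x^*)(\xi)\le\sigma\}$, $i=1,2$, are disjoint.*

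Assumptions (A1)–(A6) are those of Griesse, Metla and Rösch (2010). They are in force in Sections 4 to 6.

## 4. The SQP method

Given $w^k\in W$, the subproblem is

$$\text{Minimize}\quad J_k(x):=(\phi_x(x^k),x-x^k)+\tfrac12\big(Q_k(x-x^k),x-x^k\big) \tag{QP$_k$}$$

over $x\in Y\times L^\infty(\Omega)$, where $\phi_x=(\phi_y,\phi_u)$, subject to (1.2) and

$$Ay+d(y^k)+d_y(y^k)(y-y^k)=u. \tag{4.1}$$

Its optimality system consists of (4.1), (3.2) and

$$\nabla J_k(x)=\phi_x(x^k)+Q_k(x-x^k)=\big(\mu_2-A_k^\top p,\ \ \mu_1+\varepsilon\mu_2+p\big). \tag{4.2}$$

We call this system the **Newton step** at $w^k$. Its solution in $W$ is the next iterate $w^{k+1}$. Equations (4.1) and (4.2) are exactly (3.1) with $G(z)$ replaced by $G(z^k)+G'(z^k)(z-z^k)$.

**Remark 4.1** Griesse, Metla and Rösch write this step as a generalized equation. There, (3.2) appears in the form $\mu_i\ge0$ and $(g_i(x),\nu-\mu_i)\ge0$ for all $0\le\nu\in L^\infty(\Omega)$. Clearly (3.2) implies this form. For the converse, take $\nu-\mu_i$ to be an arbitrary indicator function, and then take $\nu=0$.

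From now on we assume

$$e:=\|z^k-z^*\|_\infty\le1,$$

and we write $\delta y=y-y^*$, $\delta u=u-u^*$, and so on. Since $G'$ is Lipschitz on bounded sets, the Taylor remainder

$$\rho:=G(z^k)+G'(z^k)(z^*-z^k)-G(z^*)\quad\text{satisfies}\quad\|\rho\|_\infty\le c\,e^2. \tag{4.3}$$

Put $q:=Q_k\,\delta x+(\rho_1,\rho_2)$. Subtracting (3.1) at $w^*$ shows that (4.1) and (4.2) are equivalent to

$$A_k\,\delta y=\delta u-\rho_3,\qquad A_k^\top\delta p+q_1=\delta\mu_2,\qquad q_2-\delta p=\delta\mu_1+\varepsilon\,\delta\mu_2. \tag{4.4}$$

## 5. Reduction to one complementarity condition

Let $b:=1/\varepsilon$ on $S_2$ and $b:=0$ elsewhere. We introduce

$$v:=u+b\,(y-y_c),\qquad \mu:=\mu_1+\varepsilon\mu_2,\qquad B_k:=A_k+b, \tag{5.1}$$

and likewise $v^*$, $\mu^*$ and $B_*$. Since $b\ge0$, Lemma 2.1 applies to $B_k$ and $B_k^\top$, uniformly for $e\le1$.

Conversely, given any $v\in L^2(\Omega)$, we define a point $w(v)$ by evaluating the following formulas in order:

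$$\begin{aligned}\delta y&=B_k^{-1}(\delta v-\rho_3),&\qquad \delta u&=\delta v-b\,\delta y,\\ \delta p&=(B_k^\top)^{-1}(b\,q_2-q_1),& \delta\mu&=q_2-\delta p,\\ \mu_2&=b\,\mu,& \mu_1&=(1-\varepsilon b)\,\mu.\end{aligned} \tag{5.2}$$

Here $q$ is computed from the first line. The point $w(v)$ is consistent with (5.1), but so far its components $u,\mu_1,\mu_2$ are only known to lie in $L^2(\Omega)$.

**Definition 5.1** *A pair $x$ is **separated** if $g_1(x)>0$ on $S_2$ and $g_2(x)>0$ on $\Omega\setminus S_2$.*

By (A6), $g_1(x^*)>\sigma$ on $S_2$ and $g_2(x^*)>\sigma$ on $\Omega\setminus S_2$. Hence every $x$ with $\|x-x^*\|_\infty\le\sigma/(1+\varepsilon)$ is separated.

**Lemma 5.1** *Let $w\in W$ with $x$ separated, and define $v,\mu$ by (5.1). Then $w$ solves the Newton step if and only if $w=w(v)$ and*

$$0\le\mu\perp v\ge0. \tag{5.3}$$

*Moreover, $(v^*,\mu^*)$ satisfies (5.3), and $\mu_2^*=b\mu^*$.*

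*Proof.* On $\Omega\setminus S_2$ we have $g_1(x)=v$, and (3.2) says that $\mu_2=0$ and $0\le\mu_1\perp v\ge0$. On $S_2$ we have $g_2(x)=\varepsilon v$, and (3.2) says that $\mu_1=0$ and $0\le\mu_2\perp v\ge0$. Thus (3.2) is equivalent to (5.3) together with $\mu_2=b\mu$. This applies in particular to $w^*$.

Suppose now that $\mu_2=b\mu$, so that $\delta\mu_2=b\,\delta\mu$. The third equation of (4.4) reads $\delta\mu=q_2-\delta p$. Inserting $\delta u=\delta v-b\,\delta y$ in the first equation and $\delta\mu_2=b\,(q_2-\delta p)$ in the second gives (5.2). These substitutions are reversible. ∎

To describe how $\mu$ depends on $v$, define $E_k:L^2(\Omega)\to L^2(\Omega)^2$ and $T_k:L^2(\Omega)\to L^2(\Omega)$ by

$$E_kh:=\big(B_k^{-1}h,\ h-b\,B_k^{-1}h\big),\qquad T_k:=E_k^\top Q_kE_k,$$

where $E_k^\top$ is the $L^2$ adjoint. For $(\eta,\omega)\in Y\times L^2(\Omega)$, the definition gives

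$$(\eta,\omega)=E_kh\quad\Longleftrightarrow\quad A_k\eta=\omega\ \text{ and }\ h=\omega+b\,\eta. \tag{5.4}$$

So $T_k$ is the reduced Hessian in the variable $v$.

**Lemma 5.2** *For every $v\in L^2(\Omega)$, the point $w(v)$ satisfies*

$$\|\delta y\|_Y+\|\delta p\|_Y+\|\delta\mu-\phi_{uu}(x^k)\,\delta v\|_\infty\le c\,\big(\|\delta v\|_2+e^2\big). \tag{5.5}$$

*Moreover, $\delta\mu=T_k\,\delta v+s_k$, where $s_k$ does not depend on $v$ and $\|s_k\|_\infty\le c\,e^2$.*

*Proof.* By (5.2), (4.3) and Lemma 2.1, a bound of the form (5.5) holds successively for $\|\delta y\|_Y$, $\|\delta u\|_2$, $\|q\|_2$ and $\|\delta p\|_Y$. Since $Y\hookrightarrow L^\infty(\Omega)$, it also holds for the $L^\infty$ norm of

$$\delta\mu-\phi_{uu}(x^k)\,\delta v=\big(\phi_{yu}(x^k)-b\,\phi_{uu}(x^k)\big)\,\delta y-\delta p+\rho_2.$$

By the first line of (5.2), $\delta x$ is affine in $\delta v$ with linear part $E_k$. By the second line,

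$$\delta\mu=q_2+(B_k^\top)^{-1}(q_1-b\,q_2)=E_k^\top q.$$

Hence $\delta\mu$ is affine in $\delta v$ with linear part $T_k$. The bound on its constant term $s_k$ is (5.5) for $\delta v=0$. ∎

**Lemma 5.3** *There are $\gamma>0$ and $R_0\in(0,1]$ such that $e\le R_0$ implies $(T_kh,h)\ge\gamma\|h\|_2^2$ for all $h\in L^2(\Omega)$.*

*Proof.* For $h\in L^\infty(\Omega)$, (5.4) and (SSC) give

$$(T_*h,h)\ge\alpha\|E_*h\|_2^2\ge\frac{\alpha}{1+\varepsilon^{-2}}\,\|h\|_2^2=:2\gamma\|h\|_2^2.$$

This extends to $L^2(\Omega)$ by density. We have $\|Q_k-Q_*\|_\infty\le c\,e$ and

$$B_k^{-1}-B_*^{-1}=B_k^{-1}\big(d_y(y^*)-d_y(y^k)\big)B_*^{-1}.$$

Therefore $\|E_k-E_*\|\le c\,e$ and $\|T_k-T_*\|\le c\,e$ in the $L^2$ operator norms. Choose $R_0$ with $cR_0\le\gamma$. ∎

## 6. Local convergence of SQP

Let $B_r^W(w^*)$ denote the open ball in $W$ with center $w^*$ and radius $r$.

**Theorem 6.1** *Assume (A1)–(A6).*

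*(a) There are $R,C>0$ such that, for every $w^k\in W$ with $\|z^k-z^*\|_\infty\le R$, the Newton step has exactly one solution $w^{k+1}$ in $W$. The pair $x^{k+1}$ is the unique global solution of $(\mathrm{QP}_k)$, and*

$$\|w^{k+1}-w^*\|_W\le C\,\|z^k-z^*\|_\infty^2. \tag{6.1}$$

*(b) There are $r,C_{SQP}>0$ such that, for every $w^0\in B_r^W(w^*)$, the SQP iterates are uniquely defined, stay in $B_r^W(w^*)$, converge to $w^*$, and satisfy*

$$\|w^{k+1}-w^*\|_W\le C_{SQP}\,\|w^k-w^*\|_W^2. \tag{6.2}$$

This contains Theorem 7.1 and Corollary 7.1 of Griesse, Metla and Rösch (2010).

*Proof.* Let $e\le R\le R_0$, where $R$ is fixed in Step 2.

*Step 1: Solving (5.3).* Write $\mu(v)=\mu^*+T_k(v-v^*)+s_k$ for the multiplier $\mu$ of $w(v)$. By Lemma 5.3, for $t>0$,

$$\|h-t\,T_kh\|_2^2\le\big(1-2t\gamma+t^2\|T_k\|^2\big)\|h\|_2^2.$$

For small $t$, the map

$$\Phi(v):=\max\{0,\ v-t\,\mu(v)\}$$

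is therefore a contraction of $L^2(\Omega)$. The equation $v=\Phi(v)$ means $\min\{v,t\mu(v)\}=0$, which is (5.3). Let $v$ be the fixed point and put $w:=w(v)$.

*Step 2: The estimate.* Both $(v,\mu)$ and $(v^*,\mu^*)$ satisfy (5.3), so

$$\delta v\,\delta\mu=-v\mu^*-v^*\mu\le0\quad\text{a.e. in }\Omega. \tag{6.3}$$

Integrating (6.3) and using Lemmas 5.2 and 5.3, we get

$$\gamma\|\delta v\|_2^2\le(T_k\delta v,\delta v)\le-(s_k,\delta v),\qquad\text{hence}\qquad\|\delta v\|_2\le c\,e^2.$$

The left-hand side of (5.5) is thus at most $c\,e^2$. Using (6.3) again, now pointwise, we get

$$m\,|\delta v|^2\le\delta v\,\big(\phi_{uu}(x^k)\,\delta v-\delta\mu\big)\le c\,e^2\,|\delta v|,\qquad\text{hence}\qquad\|\delta v\|_\infty\le c\,e^2.$$

By (5.5), also $\|\delta\mu\|_\infty\le c\,e^2$. The same bound follows for

$$\delta u=\delta v-b\,\delta y,\qquad\delta\mu_2=b\,\delta\mu,\qquad\delta\mu_1=(1-\varepsilon b)\,\delta\mu.$$

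So $w\in W$ and $\|w-w^*\|_W\le Ce^2$. Fix $R$ so small that this bound forces $x$ to be separated. By Lemma 5.1, $w$ solves the Newton step.

*Step 3: Uniqueness.* Let $\hat w\in W$ be any solution of the Newton step, and let $\tilde x\ne\hat x$ be feasible for $(\mathrm{QP}_k)$. The difference $(\eta,\omega):=\tilde x-\hat x$ satisfies $A_k\eta=\omega$. By (5.4), it equals $E_kh$ for some $h\ne0$. When (4.2) is tested with $(\eta,\omega)$, the terms containing $\hat p$ cancel. Together with (3.2), this gives

$$\begin{aligned}J_k(\tilde x)-J_k(\hat x)&=(\hat\mu_1,\omega)+(\hat\mu_2,\varepsilon\omega+\eta)+\tfrac12(T_kh,h)\\&=(\hat\mu_1,g_1(\tilde x))+(\hat\mu_2,g_2(\tilde x))+\tfrac12(T_kh,h)>0.\end{aligned}$$

So $\hat x$ is the unique global solution of $(\mathrm{QP}_k)$. The same is true of $x$, hence $\hat x=x$. In particular, $\hat x$ is separated and $\hat v=v$, and Lemma 5.1 gives $\hat w=w(v)=w$. This proves (a).

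*Step 4: Iteration.* By the Sobolev embedding, $e\le c_\infty\|w^k-w^*\|_W$ for some constant $c_\infty>0$. Put

$$C_{SQP}:=Cc_\infty^2,\qquad r:=\min\{R/c_\infty,\ 1/(2C_{SQP})\}.$$

For $w^k\in B_r^W(w^*)$, part (a) yields (6.2), and hence $\|w^{k+1}-w^*\|_W\le\frac12\|w^k-w^*\|_W$. Part (b) follows by induction. ∎

## 7. Remark on a weaker second-order condition

Griesse, Metla and Rösch (2010, Section 8) indicate that (SSC) can be relaxed by means of the strongly active sets

$$\mathcal A_i:=\{\xi\in\Omega:\mu_i^*(\xi)\ge\tau\},\qquad i=1,2,$$

for a fixed $\tau>0$. Our proof adapts to this case if $v$ is held fixed on these sets, as is done for the control in Tröltzsch (1999) and Casas and Mateos (2025). The subproblems need no longer be convex, so we claim only local uniqueness of the Newton step.

**Proposition 7.1** *Assume (A1)–(A6), with (SSC) required only for those $(y,u)$ that also satisfy $u=0$ on $\mathcal A_1$ and $\varepsilon u+y=0$ on $\mathcal A_2$. Then there are $r,C_{SQP}>0$ such that, for $w^k\in B_r^W(w^*)$, the Newton step has exactly one solution $w^{k+1}$ in $B_r^W(w^*)$. The resulting iterates satisfy (6.2) and converge to $w^*$.*

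*Proof.* Lemmas 5.1 and 5.2 do not use (SSC). Put $\mathcal A:=\mathcal A_1\cup\mathcal A_2$ and

$$V:=\{h\in L^2(\Omega):h=0\text{ on }\mathcal A\}.$$

On $\mathcal A$ we have $\mu^*\ge\tau\min\{1,\varepsilon\}$, so $v^*\in V$. Up to null sets, $\mathcal A_1\subset\Omega\setminus S_2$ and $\mathcal A_2\subset S_2$. By (5.4), the weaker condition therefore applies to $E_*h$ for every $h\in V\cap L^\infty(\Omega)$. The proof of Lemma 5.3 then gives coercivity of $T_k$ on $V$ for small $e$.

As in Step 1, the map $v\mapsto\mathbf 1_{\Omega\setminus\mathcal A}\,\Phi(v)$ is a contraction of $V$ for small $t$. Hence there is exactly one $v\in V$ for which $(v,\mu(v))$ satisfies (5.3) on $\Omega\setminus\mathcal A$. Since $\delta v\in V$, inequality (6.3) still holds on all of $\Omega$. Step 2 gives $\|w(v)-w^*\|_W\le Ce^2$.

Choose $C_{SQP}$ and $r$ as in Step 4. Decrease $r$ so that every point of $B_r^W(w^*)$ has $x$ separated and $\mu>0$ on $\mathcal A$. Then $w(v)$ lies in this ball and satisfies (5.3) on all of $\Omega$, so it solves the Newton step by Lemma 5.1.

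By the same lemma, any solution in the ball has the form $w(\hat v)$ and satisfies (5.3). Since $\hat\mu>0$ on $\mathcal A$, we have $\hat v\in V$, and thus $\hat v=v$. Convergence follows as in Step 4. ∎
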